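\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\bits}{\set{0,1}}
\newcommand{\nw}{\mathcal{N}}
\newcommand{\inr}{\mathcal{I}}
\newcommand{\onr}{\mathcal{O}}
\newcommand{\aux}{\mathcal{A}}
\newcommand{\ring}{\mathcal{U}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tm}{\mathit{time}}
\newcommand{\sipser}{\mathit{Sipser}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Noisy Stimuli, Each Recurrent Neuron of a Positive Neural Network Is Worth One Circuit Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
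\maketitle

\textbf{Abstract.}
We study what a small neural network gains from recurrence when it has no inhibition.
The network inspects a stimulus through a stream of length $L$, in which each stimulus bit may return arbitrarily often.
With inhibition, one fixed network can evaluate every Boolean formula from a stream of polynomial length.
We show that positive neural networks instead collapse to constant depth when the stimulus bits are independent: a network with $k$ auxiliary neurons is approximated by an AND-OR circuit of depth $k+2$, with possibly negated inputs, whose size is quasipolynomial in $L$.
In general, this depth is optimal.
As a consequence, $k+1$ neurons can be exponentially faster than $k$ neurons, even when the smaller network only needs a constant advantage over guessing.
Moreover, positive networks of fixed size can not distinguish polylogarithmic independence from full independence.
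The collapse holds for all monotone circuits and monotone branching programs of bounded width.

\section{Introduction}

\paragraph*{Positive neural networks}

\citet{ameloot2015} have studied recurrent neural networks in discrete time in which all connections are excitatory.
They show that, up to a delay of one time unit, these \emph{positive} neural networks implement precisely the monotone-regular behaviors.
That characterization puts no limit on the number of neurons, and it does not say what an individual neuron contributes.

Their article ends by asking how many auxiliary neurons a behavior needs, and whether this number can be related to AND-OR circuits.
It also asks what happens when recurrent connections are forbidden, when noise is present, and when inhibition is added.
In this article we connect these questions.
We show that, on noisy stimuli, the recurrent neurons of a positive network can be exchanged for layers of an acyclic circuit, at the rate of one layer per neuron.
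No such exchange is possible for arbitrary stimuli, or in the presence of one inhibitory neuron.

\paragraph*{Scanning a stimulus}

A small network can not take in a large stimulus at once.
We therefore let a stimulus $x\in\bits^n$ be presented through a \emph{scan}, which is a fixed schedule that connects each input neuron, at each of $L$ time steps, to a constant or to a bit of $x$.
One may think of a sequence of fixations on an image, accompanied by control signals.
The scan may come back to the same bit many times, but all information about $x$ has to be carried forward by the auxiliary neurons.

Coming back to bits is a strong resource.
By the theorem of \citet{barrington1989}, a single network with inhibition can evaluate every Boolean formula, of any depth, using a scan of polynomial length.
A positive network can do the same if each bit is supplied together with its complement.
We consider stimuli whose bits are \emph{independent}, with arbitrary and possibly different probabilities.
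An example is a fixed pattern corrupted by independent noise.

\paragraph*{Expressivity study}

Our main result is an upper bound (Theorem~\ref{theo:upper}).
Consider a positive network with $k$ auxiliary neurons and $m$ input neurons, a scan of length $L$, and a distribution with independent bits.
Then the response of the network is computed, with error probability at most $\eps$, by an AND-OR circuit over the bits and their negations, of
\[
    \text{depth } k+2
    \qquad\text{and size}\qquad
    2^{(m+\log(L/\eps))^{c}},
\]
where $c$ depends only on $k$.
For comparison, unrolling the network in time gives depth $L$.

In the other direction, $k\geq 3$ neurons suffice to evaluate monotone formulas of depth $k$ (Theorem~\ref{theo:lower}).
The two bounds are close enough to separate consecutive network sizes.
There is a task that $k+1$ neurons solve exactly with a scan of length $O(n)$, while $k$ neurons need length $2^{n^{\Omega(1)}}$ to be right with probability $0.51$ (Theorem~\ref{theo:hierarchy}).
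The depth $k+2$ can not be lowered, already for logarithmically many input neurons (Theorem~\ref{theo:optimal}).

With two more layers, the circuit can detect all of its own errors (Theorem~\ref{theo:sandwich}).
It follows that a fixed positive network responds to stimuli with polylogarithmic independence almost as often as to uniformly random stimuli (Corollary~\ref{cor:independence}).

\paragraph*{Reconstruction along zigzags}

A shallow circuit can not follow the network step by step.
Our circuit instead deforms the stimulus.
It guesses a reference stimulus, whose run is known in advance, and connects it to the actual stimulus by a short \emph{zigzag} of stimuli that alternately increase and decrease.
Comparable stimuli give nested sets of active neurons, and nested sets of equal size coincide.
So, while the number of active neurons stays within a given range, the runs on consecutive stimuli are pinned together at the ends of that range.
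This allows one run to be reconstructed from the previous run, using only pieces that stay within a smaller range.
Shrinking the range by one costs one layer, regardless of the length of the zigzag.
Independence is used to show that few reference stimuli suffice.

\paragraph*{Relevance}

The results describe a role for inhibition that goes beyond testing for absent inputs.
Even on monotone tasks, inhibition allows a fixed set of neurons to carry out arbitrarily deep computations in polynomial time.
With excitation alone, the depth of the computation on independent bits is limited by the number of neurons.

The proof of the upper bound does not use that neurons are threshold units.
It therefore also describes monotone computation of bounded width, as introduced by \citet{grigni1992}: under every product distribution, their class $\mathrm{mBWBP}$ is sandwiched by constant-depth circuits of quasipolynomial size.
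In particular, this class has explicit pseudorandom generators with polylogarithmic seed length.

\paragraph*{Outline}
Section~\ref{sec:relwork} compares our results with earlier work.
Section~\ref{sec:prelim} defines networks, scans, circuits, and monotone programs.
Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:conclusion} lists questions that remain open.

\section{Related Work}
\label{sec:relwork}

A network together with a scan is a branching program of bounded width.
\citet{barrington1989} has shown that such programs of polynomial length compute exactly $\mathrm{NC}^1$.
\citet{grigni1992} have defined the monotone version of the model and have ruled out a monotone analogue of Barrington's gadget.
They have conjectured that majority is hard for this model; see also \citet{komarath2026}.
Our aim is a simulation that applies to all functions in the model.
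Bounds for particular functions then follow from known facts about circuits (Remark~\ref{remark:sensitivity}).

The closest simulation results are the following.
\citet{therien1988} show that programs over aperiodic monoids compute exactly $\mathrm{AC}^0$, the class of constant-depth circuits of polynomial size.
\citet{doron2021} obtain the same class from programs whose states are \emph{totally} ordered and whose transitions preserve that order.
The states of a positive network are only partially ordered, and its transitions can permute incomparable states according to any finite group.
These results therefore do not apply, and an exact simulation is in fact impossible (Example~\ref{ex:dual-rail}).

\citet{rossman2015} have proved an average-case depth hierarchy for circuits.
Our upper bound turns their theorem into a hierarchy in the number of neurons.
\citet{doerfler2026} give a width hierarchy for monotone \emph{algebraic} branching programs.
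Those programs must produce a prescribed polynomial, which is a stricter requirement than computing or approximating a Boolean function.

Regarding pseudorandomness, \citet{doron2021} construct generators for the read-once case of their totally ordered model.
For general branching programs of size $S$ that may read bits repeatedly, the generator of \citet{impagliazzo2019} has seed length $S^{1/2+o(1)}$.

\citet{maass1999} show that common kinds of noise restrict analog recurrent networks to definite languages.
There, fresh noise acts on the neurons at every step, so that the network forgets.
In our setting the neurons are reliable and the stimulus is drawn only once.
The input symbols at distant times may thus be strongly correlated, and the network need not forget anything.

We borrow two techniques.
Classifying pieces of a run by the intermediate states they may visit goes back to \citet{mcnaughton1960}.
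Lemma~\ref{lem:switching} is a switching lemma in the sense of \citet{hastad1986}, and its counting step follows the branching arguments known for monotone circuits \citep{boppana1986,berg1999}.

\section{Preliminaries}
\label{sec:prelim}

Logarithms have base $2$, and $[k]=\set{1,\ldots,k}$.
Bit strings are ordered coordinatewise, and $x\vee y$ is the coordinatewise maximum.
For $\lambda\geq 2$, we write $\poly(\lambda)$ for a quantity that is at most $\lambda^c$, where $c$ depends only on the number $k$ of auxiliary neurons.

\subsection{Positive Neural Networks}

We use the model of \citet{ameloot2015}.
A \emph{positive neural network} $\nw$ has disjoint finite sets $\inr$, $\onr$, and $\aux$ of input, output, and auxiliary neurons.
Each connection from $\inr\cup\aux$ to $\aux\cup\onr$ has a weight in $[0,1]$, and no neuron is connected to itself.
We always assume one output neuron, and nonempty $\inr$ and $\aux$.

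The network reads a string of subsets of $\inr$, performing one transition per symbol.
At the start, no neuron is active.
A transition activates a neuron of $\aux\cup\onr$ precisely when that neuron receives total weight at least $1$ from the input neurons in the current symbol and the auxiliary neurons activated by the preceding transition.

\subsection{Stimuli and Scans}

A \emph{stimulus} is a string $x\in\bits^n$.
A \emph{scan} of length $L$ assigns to each pair in $[L]\times\inr$ one of the labels $0,1,x_1,\ldots,x_n$.
It turns a stimulus into a string of $L$ symbols, where symbol $t$ consists of the input neurons whose label at time $t$ evaluates to $1$.
The network and the scan \emph{compute} the function $f:\bits^n\to\bits$ that tells whether the last transition activates the output neuron.

A \emph{product distribution} on stimuli is a distribution under which the $n$ bits are independent.

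\subsection{Circuits and Cubes}
\label{sub:circuits}

A \emph{circuit of depth $d$} is a tree with $d$ alternating layers of AND gates and OR gates of unbounded fan-in.
Its leaves are variables, negated variables, or constants, and its \emph{size} is the number of vertices.%
    \footnote{At constant depth, requiring a layered tree changes the size only polynomially.}
The circuit is \emph{monotone} if no variable is negated.
We speak of an \emph{OR-circuit} or an \emph{AND-circuit} according to the top gate.
We need two standard operations:
\begin{itemize}
    \item The negation of an OR-circuit is an AND-circuit of the same depth and size.
    \item Consider a disjunction of $T$ conjunctions, each of at most $J$ OR-circuits of depth $d\geq 2$ and size at most $S$.
    By distributivity, it equals an OR-circuit of the same depth $d$ and of size at most $T(2S)^{J+1}$.
\end{itemize}

A \emph{cube} is a subset of $\bits^n$ obtained by fixing some variables; the other variables are \emph{free}.
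The \emph{free ones} of a point in the cube are the free variables having value $1$ at that point, and \emph{free zeros} are defined likewise.
A \emph{random subcube of rate $p$} keeps each free variable free with probability $p$, and otherwise fixes it to a uniformly random bit, independently for all variables.

Suppose that a subset of a cube and its complement in that cube are both unions of subcubes fixing at most $\ell$ of the free variables.
Then membership in the subset has a decision tree of depth at most $\ell^2$ on that cube \citep{blum1987}.

\subsection{Monotone Programs}
\label{sub:programs}

A \emph{monotone program} of \emph{width} $k$, \emph{arity} $m$, and \emph{length} $L$, where $k,m,L\geq 1$, has the subsets of $[k]$ as its states.
It consists of a start state $q_0$ and transition functions $\delta_1,\ldots,\delta_L$.
Each $\delta_t$ maps a state and a stimulus to a state, depends on at most $m$ bits of the stimulus, and satisfies
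\[
    q\subseteq q' \text{ and } x\leq x'
    \quad\Rightarrow\quad
    \delta_t(q,x)\subseteq\delta_t(q',x').
\]
The \emph{run} on $x$ is given by $q_t=\delta_t(q_{t-1},x)$, and the program outputs $1$ if $1\in q_L$.

A positive network with $k$ auxiliary neurons and $m$ input neurons, together with a scan of length $L$, is such a program.
Indeed, identify $\aux$ with $[k]$ and let $q_0=\emptyset$.
For $t<L$, let $\delta_t$ be the update of the auxiliary neurons.
Let $\delta_L$ return $[k]$ if the last transition activates the output neuron, and $\emptyset$ otherwise.
These functions are monotone because the weights are nonnegative.

\begin{remark}
    A layered monotone circuit with $k$ binary gates per layer is a monotone program of width $k$ and arity $2k$.
    A monotone nondeterministic branching program with $k$ vertices per layer is a monotone program of width $k$ and arity $k^2$, whose state is the set of reachable vertices in the current layer.
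    \qed
\end{remark}

\section{Expressivity Results}
\label{sec:results}

Section~\ref{sub:upper} simulates positive networks by shallow circuits, and Section~\ref{sub:lower} gives a simulation in the opposite direction.
Section~\ref{sub:separation} combines the two to separate network sizes, and examines the assumptions of the upper bound.
Section~\ref{sub:errors} treats error detection and limited independence.

\subsection{Upper Bound}
\label{sub:upper}

We prepare the upper bound (Theorem~\ref{theo:upper}) with a sequence of lemmas about a monotone program of width $k$, arity $m$, and length $L$.

\subsubsection{Passage Sets}

A \emph{node} is a pair $(t,q)$ with $0\leq t\leq L$ and $q\subseteq[k]$.
Its \emph{time} is $t$ and its \emph{rank} is $|q|$, the number of active neurons.
There are $M=(L+1)2^k$ nodes.
The \emph{trajectory} of a stimulus $x$ from a node $u$ is the sequence of nodes visited when the program is started at $u$.
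By monotonicity, enlarging the stimulus or the initial state can only enlarge the later states.

A \emph{window} is a set of consecutive integers in $\set{0,\ldots,k}$, possibly empty.
For a window $W$ and nodes $u$ and $v$ with $\tm(u)<\tm(v)$, the \emph{passage set} $E(u,v,W)$ consists of the stimuli whose trajectory from $u$
\begin{itemize}
    \item visits $v$; and,
    \item has its rank in $W$ at all times strictly between $\tm(u)$ and $\tm(v)$.
\end{itemize}
The ranks of $u$ and $v$ themselves are unrestricted.

Relative to $(u,v,W)$, we call a node \emph{wrong} if its time lies strictly between $\tm(u)$ and $\tm(v)$ and its rank is outside $W$, or if it has the time of $v$ but differs from $v$.

\begin{lemma}
    \label{lem:basic}
    Let $E=E(u,v,W)$.
    \begin{enumerate}
        \item[(i)] If $x\leq y\leq z$ and $x,z\in E$, then $y\in E$.
        \item[(ii)] The complement of $E$ is the union of the sets $E(u,v',W)$ over all wrong nodes $v'$.
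    \end{enumerate}
\end{lemma}
\begin{proof}
    For (i), each state on the trajectory of $y$ lies between the corresponding states for $x$ and $z$, and $W$ is an interval.
    For (ii), a stimulus is outside $E$ precisely when its trajectory contains a wrong node.
    If $v'$ is the first such node, then the stimulus belongs to $E(u,v',W)$.
\end{proof}

The next lemma shows that passage sets become simple when most stimulus bits are fixed at random.

\begin{lemma}
    \label{lem:switching}
    Let $s\geq m$ be an integer, and let $C$ be a random subcube of $\bits^n$ of rate $(4s)^{-(k+1)}$.
    With probability at least $1-(k+2)^2M^22^{-s}$, every passage set has a decision tree of depth at most $4s^2$ on $C$.
\end{lemma}
\begin{proof}
    Call a passage set $E$ \emph{tame} on a cube if each point $x$ of $E$ in the cube satisfies $x^-\leq x\leq x^+$ for two points $x^-$ and $x^+$ of $E$ in the cube, where $x^-$ has at most $s$ free ones and $x^+$ has at most $s$ free zeros.

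    Let $C_0=\bits^n$, and for $j\in[k+1]$ let $C_j$ be a random subcube of $C_{j-1}$ of rate $p=1/(4s)$.
    Then $C_{k+1}$ is distributed as $C$.
    We show that, with the stated probability, for each $j$ the passage sets with window size $j$ are tame on $C_j$.

    A passage set with empty window is either empty or describes a single transition.
    It depends on at most $m\leq s$ bits, so it is tame on $C_0$.

    Now let $j\geq 1$, and fix a cube $C_{j-1}$ on which all passage sets with window size $j-1$ are tame.
    Let $E=E(u,v,W)$, where $W=\set{a,\ldots,b}$ has size $j$.
    Trajectories below start at $u$.

    \paragraph*{Blocking sets}
    We claim that each $z\in C_{j-1}\setminus E$ has a set $D(z)$ of at most $s$ free ones, relative to $C_{j-1}$, such that
    \begin{equation}
        \label{eq:block}
        \text{every $y\in E\cap C_{j-1}$ with $y\leq z$ has a zero in $D(z)$.}
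    \end{equation}
    Let $v'$ be the first wrong node on the trajectory of $z$.
    Let $u'$ be the last node before $v'$ on this trajectory that equals $u$ or has rank $a$.
    Then $z$ belongs to $E'=E(u',v',W\setminus\set{a})$, which is tame on $C_{j-1}$.
    Take a corresponding point $z^-\leq z$ in $E'\cap C_{j-1}$, and let $D(z)$ be its set of free ones.

    Let $y\in E\cap C_{j-1}$ with $y\leq z$.
    The trajectory of $y$ visits $u'$.
    This is clear if $u'=u$.
    Otherwise, the state of $y$ at $\tm(u')$ is contained in the state of $u'$, which has $a$ elements, and it has at least $a$ elements because $y\in E$.
    If $y$ had no zero in $D(z)$, then $z^-\leq y\leq z$, and Lemma~\ref{lem:basic}(i) would give $y\in E'$.
    The trajectory of $y$ would then visit the wrong node $v'$, contradicting $y\in E$.
    This proves \eqref{eq:block}.

    \paragraph*{Counting}
    Let $z_0$ be the largest point of $C_j$.
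    A \emph{descent} is a sequence $z_0,z_1,\ldots,z_s$ where, for each $i<s$, we have $z_i\notin E$ and $z_{i+1}$ arises from $z_i$ by setting one variable of $D(z_i)$ to zero.
    A descent changes $s$ different variables.
    Given $z_0$, there are at most $s^s$ descents, and they do not otherwise depend on $C_j$.

    Suppose that a maximal point $y$ of $E\cap C_j$ has more than $s$ free zeros in $C_j$.
    Each $z$ with $y\leq z\leq z_0$ and $z\neq y$ lies in $C_j\setminus E$.
    By \eqref{eq:block}, we can set a variable of $D(z)$ to zero while staying above or equal to $y$.
    Starting from $z_0$, we obtain a descent whose $s$ changed variables are all free in $C_j$.

    Conditioned on $z_0$, the free ones of $z_0$ relative to $C_{j-1}$ remain free in $C_j$ independently, each with probability $2p/(1+p)\leq 2p$.
    Hence such a point $y$ exists with probability at most $s^s(2p)^s=2^{-s}$.

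    Reversing both orders, and using $W\setminus\set{b}$ instead of $W\setminus\set{a}$, gives the same bound for a minimal point with more than $s$ free ones.
    Each point of $E\cap C_j$ lies between a minimal and a maximal one.
    So $E$ is tame on $C_j$ except with probability at most $2\cdot 2^{-s}$.

    \paragraph*{Decision trees}
    There are $(k+1)(k+2)/2$ nonempty windows and at most $M^2$ pairs of nodes, so the total failure probability is at most $(k+2)^2M^22^{-s}$.
    Suppose that no failure occurs, and let $E$ have window size $j$.
    By Lemma~\ref{lem:basic}(i), the set $E\cap C_j$ is a union of subcubes $\set{y\mid x^-\leq y\leq x^+}$, each fixing at most $2s$ free variables.
    By Lemma~\ref{lem:basic}(ii), the same holds for $C_j\setminus E$.
    Thus $E$ has a decision tree of depth at most $4s^2$ on $C_j$, and hence also on $C_{k+1}$.
\end{proof}

\subsubsection{Zigzags}

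Let $B_1,\ldots,B_K$ be a partition of the variables into possibly empty blocks, and let $z$ and $x$ be stimuli.
For $0\leq j\leq K$, let $x^{(j)}$ agree with $z$ on $B_1\cup\cdots\cup B_j$ and with $x$ elsewhere.
The \emph{zigzag from $z$ to $x$} is the sequence $y_0,\ldots,y_{2K}$ with
\[
    y_{2j}=x^{(K-j)}
    \qquad\text{and}\qquad
    y_{2j+1}=y_{2j}\vee y_{2j+2}.
\]
It satisfies
\[
    z=y_0\leq y_1\geq y_2\leq\cdots\geq y_{2K}=x.
\]
When the partition and $z$ are fixed, each $y_i$ arises from $x$ by replacing a fixed set of variables with fixed constants.

The following lemma holds for arbitrary sets of stimuli.

\begin{lemma}
    \label{lem:reference}
    Let $E\subseteq\bits^n$ and let $K$ and $d$ be positive integers.
    Suppose that, except with probability $\eta$, the set $E$ has a decision tree of depth at most $d$ on a random subcube of rate $1/K$.
    Then there are a partition into $K$ blocks and a set $Z\subseteq E$ with $|Z|\leq(n+1)^{Kd}$ such that, for all but at most $K\eta 2^n$ stimuli $x\in E$, the zigzag from some $z\in Z$ to $x$ lies entirely in $E$.
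\end{lemma}
\begin{proof}
    The idea is to overwrite the stimulus one block at a time, sparing the few bits that decide membership in $E$.

    Assign each variable to a uniformly random block, and let $x$ and $\xi$ be uniformly random stimuli, all independently.
    For every cube, fix a decision tree of minimal depth for $E$ on that cube.
    Put $x^{(0)}=x$.
    For $j\in[K]$, let $C_j$ be the cube through $x^{(j-1)}$ whose set of free variables is $B_j$.
    Evaluate the tree of $C_j$ on $x^{(j-1)}$, and obtain $x^{(j)}$ by copying from $\xi$ all variables of $B_j$ that were not queried.

    For a fixed partition, every $x^{(j)}$ is uniformly distributed.
    Indeed, the leaves of the trees, over all cubes with free set $B_j$, partition $\bits^n$ into subcubes.
    The bits of $\xi$ in $B_j$ are independent of $x^{(j-1)}$.
    So $x^{(j)}$ is a fresh uniform point of the part containing $x^{(j-1)}$, and this operation preserves the uniform distribution.

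    It follows that each $C_j$ is distributed as a random subcube of rate $1/K$.
    With probability at least $1-K\eta$, all $K$ trees have depth at most $d$.
    By averaging, we fix the partition and $\xi$ such that this event holds for all but at most $K\eta 2^n$ stimuli $x$.
    Let $Z$ be the set of points of $E$ within Hamming distance $Kd$ of $\xi$.

    Consider an $x\in E$ for which the event holds, and put $z=x^{(K)}$.
    The points $x^{(j)}$ are exactly those in the definition of the zigzag from $z$ to $x$.
    For each $j$, the points $x^{(j-1)}$, $x^{(j)}$, and $x^{(j-1)}\vee x^{(j)}$ reach the same leaf of the tree of $C_j$.
    By induction on $j$, they all lie in $E$.
    Finally, $z$ differs from $\xi$ only in queried variables, so $z\in Z$.
\end{proof}

\subsubsection{Reconstruction}

We now test whether a zigzag lies in a passage set, using only passage sets with a smaller window.

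Let $E=E(u,v,W)$ with nonempty $W=\set{a,\ldots,b}$, and let $y_0,\ldots,y_{2K}$ be a zigzag with $y_0\in E$.
We only consider nodes with times from $\tm(u)$ up to $\tm(v)$.
Let $T_i$ be the set of such nodes on the trajectory of $y_i$ from $u$.
Put $(a_i,b_i)=(a,b)$ for odd $i$, where the zigzag goes up, and $(a_i,b_i)=(b,a)$ for even $i$.

We define sets $X_i$ of \emph{reconstructed} nodes.
Let $X_0=T_0$.
For $i\geq 1$, the set $X_i$ consists of $u$ and all nodes $v'$ that satisfy one of the following rules:
\begin{enumerate}
    \item[(R1)] $y_i\in E(u,v',W\setminus\set{b_i})$;
    \item[(R2)] there are a node $u'\in X_{i-1}$ and a node $u''$ of rank $b_i$, with $\tm(u')<\tm(u'')<\tm(v')$, such that
    \[
        y_i\in E(u',u'',W\setminus\set{a_i})
        \qquad\text{and}\qquad
        y_i\in E(u'',v',W\setminus\set{b_i}).
    \]
\end{enumerate}
Rule (R2) restarts the stimulus $y_i$ from a node that was found for $y_{i-1}$.
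That node need not lie on the trajectory of $y_i$, but the discrepancy disappears as soon as rank $b_i$ is reached.

\begin{lemma}
    \label{lem:reconstruct}
    The zigzag lies entirely in $E$ if and only if no $X_i$ contains a wrong node.
\end{lemma}
\begin{proof}
    In both directions we write out the inductive step for odd $i$, where $y_{i-1}\leq y_i$.
    For even $i$, one reverses the inclusions between states and exchanges $a$ and $b$.

    \paragraph*{Direction 1}
    Suppose that all $y_i$ lie in $E$.
    Then no $T_i$ contains a wrong node, so it suffices to show $X_i\subseteq T_i$ by induction on $i$.
    Clearly $u$ and the nodes given by (R1) are in $T_i$.

    Let $v'$ be given by (R2).
    We have $u'\in T_{i-1}$ and $y_{i-1}\leq y_i$, so the state of $T_i$ at $\tm(u')$ contains the state of $u'$.
    On stimulus $y_i$, the node $u'$ leads to $u''$.
    By monotonicity, the state of $T_i$ at $\tm(u'')$ contains the state of $u''$, which has $b$ elements.
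    That time lies strictly between $\tm(u)$ and $\tm(v)$, so $y_i\in E$ implies that the state of $T_i$ has at most $b$ elements.
    Hence $u''\in T_i$.
    Since $u''$ leads to $v'$ on $y_i$, we get $v'\in T_i$.

    \paragraph*{Direction 2}
    Suppose that no $X_i$ contains a wrong node.
    We show by induction that $y_i\in E$ and $T_i\subseteq X_i$.
    This holds for $i=0$.

    Let $v'\neq u$ be a node of $T_i$ that is not preceded in $T_i$ by a wrong node.
    We show $v'\in X_i$.
    If no node of $T_i$ strictly between $u$ and $v'$ has rank $b$, then (R1) applies.
    Otherwise, let $u''$ be the last such node, and let $u'$ be the last node of $T_i$ before $u''$ that equals $u$ or has rank $a$.
    Both memberships displayed in (R2) hold by these choices.

    It remains to see that $u'\in X_{i-1}$, which is immediate if $u'=u$.
    Otherwise, the state of $T_{i-1}$ at $\tm(u')$ is contained in the state of $u'$, which has $a$ elements, and it has at least $a$ elements because $y_{i-1}\in E$.
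    So $u'\in T_{i-1}\subseteq X_{i-1}$.

    In particular, a first wrong node of $T_i$ would belong to $X_i$.
    Therefore $T_i$ has no wrong node, which gives both $y_i\in E$ and $T_i\subseteq X_i$.
\end{proof}

\subsubsection{Upper Bound Result}

We first combine the preceding lemmas for the uniform distribution.

\begin{lemma}
    \label{lem:passage}
    Let $\lambda\geq 2$, and consider a monotone program of width $k$ with $m\leq\lambda$ and $n,L\leq 2^\lambda$.
    Each passage set $E(u,v,W)$ agrees, on all but a fraction $2^{-\lambda}$ of the stimuli, with an OR-circuit of depth $|W|+2$ and size $2^{\poly(\lambda)}$.
\end{lemma}
\begin{proof}
    We use induction on $|W|$, simultaneously for all $\lambda$ and all programs of width $k$.
    If $W=\emptyset$, the passage set depends on at most $m$ bits, and we take its disjunctive normal form.
    Let $W\neq\emptyset$ and $E=E(u,v,W)$.

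    \paragraph*{Reference stimuli}
    We have $M\leq 2^{\lambda+k+1}$.
    Let $s=\lceil c_1\lambda\rceil$ and $K=(4s)^{k+1}$, where the constant $c_1\geq 1$ depends only on $k$ and is so large that
    \[
        K(k+2)^2M^22^{-s}\leq 2^{-\lambda-1}.
    \]
    Lemmas~\ref{lem:switching} and~\ref{lem:reference} give a partition and a set $Z\subseteq E$, where
    \[
        K=\poly(\lambda)
        \qquad\text{and}\qquad
        |Z|\leq(n+1)^{4Ks^2}=2^{\poly(\lambda)}.
    \]
    For $z\in Z$, let $F_z(x)$ state that the zigzag from $z$ to $x$ leaves $E$.
    Define
    \begin{equation}
        \label{eq:guess}
        G(x)=\bigvee_{z\in Z}\neg F_z(x).
    \end{equation}
    Since $x$ is a point of its own zigzag, $G(x)$ implies $x\in E$.
    The converse fails for at most a fraction $2^{-\lambda-1}$ of all stimuli.

    \paragraph*{Unfolding the rules}
    By Lemma~\ref{lem:reconstruct}, $F_z(x)$ holds precisely when some $X_i$ contains a wrong node.
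    The set $X_0$ depends only on $z$, and each application of (R2) refers to just \emph{one} node of $X_{i-1}$.
    By induction on $i$, the statement $v'\in X_i$ is therefore a disjunction of at most $(M^2+1)^i$ conjunctions, each having at most $2i$ \emph{conditions} of the form
    \[
        y_j\in E(u_1,u_2,W')
        \qquad\text{with } |W'|=|W|-1.
    \]
    So $F_z$ is a disjunction of $2^{\poly(\lambda)}$ conjunctions of at most $4K$ conditions.
    Over all $z\in Z$, there are at most $H=4KM^2\max(1,|Z|)$ different conditions.

    \paragraph*{Circuit}
    For fixed $z$ and $j$, the stimulus $y_j$ arises from $x$ by replacing certain variables with constants.
    Building these constants into the transition functions gives another monotone program with the same parameters.
    As a property of $x$, each condition is thus a passage set of such a program, with window size $|W|-1$.

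    We apply the induction hypothesis to each condition, with the parameter $\lambda'=\lambda+1+\log H=\poly(\lambda)$.
    This gives OR-circuits of depth $|W|+1\geq 2$ and size $2^{\poly(\lambda)}$.
    They are all correct simultaneously, except on a fraction $H2^{-\lambda'}=2^{-\lambda-1}$ of the stimuli.

    Substitute these circuits for the conditions.
    Each conjunction has only $4K=\poly(\lambda)$ members, so distributivity (Section~\ref{sub:circuits}) turns each $F_z$ into an OR-circuit of the same depth $|W|+1$ and of size $2^{\poly(\lambda)}$.
    Then \eqref{eq:guess} becomes an OR-circuit of depth $|W|+2$ and size $2^{\poly(\lambda)}$.
    The two errors add up to at most $2^{-\lambda}$.
    The induction has at most $k+1$ steps, so the exponent in $\poly(\lambda)$ depends only on $k$.
\end{proof}

\begin{theorem}
    \label{theo:upper}
    For each $k\geq 1$ there is a constant $c$ with the following property.
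    Let $f$ be computed by a positive neural network with $k$ auxiliary neurons and $m$ input neurons using a scan of length $L$, or more generally by a monotone program of width $k$, arity $m$, and length $L$.
    Let $\mu$ be a product distribution, let $0<\eps\leq 1/2$, and put $\lambda=m+\log(L/\eps)$.
    Then there is a circuit $g$ of depth $k+2$ and size at most $2^{\lambda^c}$ such that
    \[
        \Pr_{x\sim\mu}[g(x)\neq f(x)]\leq\eps.
    \]
    The top gate of $g$ can be chosen to be either OR or AND.
\end{theorem}
\begin{proof}
    By Section~\ref{sub:programs}, it suffices to consider monotone programs.
    Discarding variables that are never read, we may assume $n\leq mL\leq 2^\lambda$.

    \paragraph*{Uniform distribution}
    We claim that $f^{-1}(1)$ is the union of the sets $E(u,v,\set{1,\ldots,k})$, where $u$ is the start node $(0,q_0)$ or a node of rank $0$, and $v=(L,q)$ with $1\in q$.
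    If $f(x)=1$, let $v$ be the final node of the run, and let $u$ be the last earlier node that is the start node or has rank $0$.
    Conversely, the states on a trajectory from a node of rank $0$ are contained in the corresponding states of the run.
    So membership in any of the listed sets implies $1\in q_L$.

    There are at most $M^2$ listed sets, and their window has size $k$.
    We approximate each of them by Lemma~\ref{lem:passage}, with parameter $\lambda+2\log M$, and merge the top gates.
    The result is an OR-circuit of depth $k+2$ and size $2^{\poly(\lambda)}$, with error at most $2^{-\lambda}\leq\eps$.

    \paragraph*{Product distributions}
    Let $\beta=\lceil\log(2n/\eps)\rceil$.
    Round the probability of $x_i=1$ to a multiple $p_i$ of $2^{-\beta}$.
    The resulting product distribution $\mu'$ is within total variation distance $n2^{-\beta}\leq\eps/2$ of $\mu$.

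    Let $U_i$ be a uniformly random number with $\beta$ binary digits, and put $x_i=1$ when $U_i\geq(1-p_i)2^\beta$.
    Then $x$ has distribution $\mu'$, and $x_i$ is a monotone function of the digits of $U_i$.
    As a function of all $n\beta$ digits, $f$ is therefore computed by a monotone program of width $k$, arity $m\beta=\poly(\lambda)$, and length $L$.
    The uniform case gives an OR-circuit of depth $k+2$ and size $2^{\poly(\lambda)}$ over the digits, with error at most $\eps/2$.

    For each $i$ and each $e\in\bits$, independently draw $U_i^e$ from the distribution of $U_i$ conditioned on $x_i=e$; choose it arbitrarily if that event is impossible.
    For an independent $x\sim\mu'$, the numbers $U_i^{x_i}$ are uniform and independent, and they encode $x$.
    By averaging, we can fix all $U_i^e$ such that the circuit, evaluated on the numbers $U_i^{x_i}$, has error at most $\eps/2$ under $\mu'$.
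    Each digit of $U_i^{x_i}$ is now a constant, $x_i$, or $\neg x_i$.
    This gives the required OR-circuit for $\mu$.

    \paragraph*{Top gate}
    Complementing all states and all stimulus bits gives a monotone program for $\neg f(\neg x)$.
    Take an OR-circuit for this function under the distribution of $\neg x$ for $x\sim\mu$.
    Negating its inputs and its output gives an AND-circuit for $f$ under $\mu$.
\end{proof}

\begin{remark}
    Each monotone-regular behavior is implemented by a positive network with delay one \citep{ameloot2015}, and the delay is absorbed by one extra step of the scan.
    So, under any product distribution, each fixed monotone-regular behavior applied to scans of polynomial length is approximated by constant-depth circuits of quasipolynomial size.
    \qed
\end{remark}

\subsection{Lower Bound}
\label{sub:lower}

It is folklore that a formula can be evaluated with one register per layer.
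We verify that this works with fixed positive weights and without self-connections, using exactly one neuron per register.

\begin{theorem}
    \label{theo:lower}
    For $k\geq 3$ and $h\geq 1$, there is a positive neural network $\ring_{k,h}$ with $k$ auxiliary neurons and $4hk$ input neurons that computes each monotone circuit of depth $k+1$, size $S$, and bottom fan-in at most $h$, using a scan of length at most $2S+k$.
    In particular, $\ring_{k,1}$ computes each monotone circuit of depth $k$ with a scan of linear length.
\end{theorem}
\begin{proof}
    To avoid self-connections, we let the registers travel around a ring.

    \paragraph*{Positive neural network}
    The auxiliary neurons are $\nu_0,\ldots,\nu_{k-1}$, with indices modulo $k$.
    Neuron $\nu_j$ receives weight $1/2$ from $\nu_{j-1}$, weight $1/(4h)$ from $\nu_{j-2}$, and weight $1/(4h)$ from each of $4h$ input neurons of its own.
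    The output neuron receives weight $1$ from $\nu_0$.
    All other weights are zero.

    After $t$ transitions, let \emph{register} $R_i$, for $i\in[k]$, denote the activation of $\nu_{i+t}$, and put $R_0=R_k$.
    The next value of $R_i$ is $1$ precisely when
    \[
        2hR_i+R_{i-1}+e\geq 4h,
    \]
    where $e$ counts the active input neurons of $\nu_{i+t+1}$.
    The scan controls $e$ separately for each register, with the following effect:
    \[
        \begin{array}{c|ccccc}
            e & 0,\ldots,2h-2 & 2h-1 & 2h,\ldots,4h-2 & 4h-1 & 4h\\ \hline
            \text{next } R_i & 0 & R_i\wedge R_{i-1} & R_i & R_i\vee R_{i-1} & 1
        \end{array}
    \]
    Moreover, let $\ell_1,\ldots,\ell_h$ be variables or constants, with repetitions allowed.
    By showing each of them on two input neurons, the scan can realize
    \begin{align*}
        e&=2h+2\textstyle\sum_j\ell_j,
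            &&\text{which gives } R_i\vee(\ell_1\wedge\cdots\wedge\ell_h);\\
        e&=2h-2+2\textstyle\sum_j\ell_j,
            &&\text{which gives } R_i\wedge(\ell_1\vee\cdots\vee\ell_h).
    \end{align*}

    \paragraph*{Scan}
    Number the layers of the circuit from $0$ at the bottom to $k$ at the top.
    To evaluate a gate of layer $i\geq 1$ in $R_i$, first set $R_i$ to $0$ for an OR gate and to $1$ for an AND gate.
    Then treat the children in turn.
    If $i=1$, a child is absorbed in one transition, by one of the two operations above.
    If $i>1$, evaluate the child in $R_{i-1}$ and combine it with $R_i$ in one further transition.
    Registers that are not being updated keep their value.

    This takes at most two transitions per gate.
    After at most $k-1$ idle transitions, $R_k$ is located at $\nu_0$, and a last transition copies it to the output neuron.
    For a circuit of depth $k$, we add a bottom layer of gates with fan-in one.
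\end{proof}

\subsection{Separation}
\label{sub:separation}

We use the second main lower bound of \citet{rossman2015}, in the following form.

\begin{theorem}[Rossman, Servedio, and Tan]
    \label{theo:rst}
    Fix $d\geq 2$.
    For infinitely many $n$ there is a monotone circuit $\sipser_d$ of depth $d$ on $n$ variables, each occurring once, whose bottom gates are AND gates of a common fan-in $O(\log n)$, and that has the following property.
    Each circuit of depth $d$ and size at most $2^{n^{1/(6(d-1))}}$ whose top gate is opposite to that of $\sipser_d$ differs from $\sipser_d$ on at least a fraction $1/2-o(1)$ of the stimuli.
\end{theorem}

Because Theorem~\ref{theo:upper} lets us choose the top gate, it is precise enough to detect the loss of a single neuron.

\begin{theorem}
    \label{theo:hierarchy}
    For each $k\geq 2$ there is a $\gamma>0$ such that, for infinitely many $n$, there are a function $f$ and a product distribution $\mu$ on $\bits^n$ with the following properties:
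    \begin{itemize}
        \item the fixed positive network $\ring_{k+1,1}$, which has $k+1$ auxiliary neurons, computes $f$ with a scan of length $O(n)$;
        \item each positive network with at most $k$ auxiliary neurons and at most $n^\gamma$ input neurons, using any scan of length at most $2^{n^\gamma}$, differs from $f$ with probability at least $1/2-o(1)$ under $\mu$.
    \end{itemize}
\end{theorem}
\begin{proof}
    Let $\sipser_{k+2}$ have $n$ bottom gates, each of fan-in $h=O(\log n)$.
    Obtain $f$ by replacing these gates with $n$ new variables, and let $\mu$ set each new variable to $1$ with probability $2^{-h}$.
    Then $f$ has a monotone circuit of depth $k+1$ and size $O(n)$, so Theorem~\ref{theo:lower} gives the first property.

    Consider a network and a scan as in the second property, with error probability $\theta$.
    By adding idle neurons, we may assume exactly $k$ auxiliary neurons.
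    Substitute the bottom gates for the new variables.
    On uniformly random bits, the values of these gates have distribution $\mu$.
    We obtain a monotone program of width $k$ and arity at most $hn^\gamma$ that differs from $\sipser_{k+2}$ on a fraction $\theta$ of the stimuli.

    Apply Theorem~\ref{theo:upper} with $\eps=1/n$, so that $\lambda=O(n^\gamma\log n)$, and choose the top gate opposite to that of $\sipser_{k+2}$.
    If $\gamma<1/(6c(k+1))$ and $n$ is large, the resulting circuit meets the size bound of Theorem~\ref{theo:rst}.
    Hence $\theta+1/n\geq 1/2-o(1)$.
\end{proof}

Next, we show that the depth in Theorem~\ref{theo:upper} is optimal.

\begin{theorem}
    \label{theo:optimal}
    Let $k\geq 3$.
    For infinitely many $n$, a positive network with $k$ auxiliary neurons and $O(\log n)$ input neurons computes, with a scan of length $O(n)$, a function $f$ on $n$ bits such that each circuit of depth $k+1$ agreeing with $f$ on at least nine tenths of the stimuli has size $2^{n^{\Omega(1)}}$.
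\end{theorem}
\begin{proof}
    Take $\sipser_{k+1}$ and its dual, in which AND and OR are exchanged, on disjoint sets of variables.
    Call them $F_\vee$ and $F_\wedge$ according to their top gates, and put $f=F_\vee\wedge F_\wedge$.
    The network $\ring_{k,h}$ with $h=O(\log n)$ computes $f$: it evaluates $F_\vee$ in $R_k$, and then evaluates $F_\wedge$ without initializing $R_k$ again.

    The lower bound of Theorem~\ref{theo:rst} also holds for the dual, by negating inputs and outputs.
    Applied to constant circuits, it shows that $F_\vee$ and $F_\wedge$ are each true on a fraction $1/2\pm o(1)$ of the stimuli.

    Let $g$ have depth $k+1$ and error at most $1/10$.
    Suppose that $g$ is an AND-circuit.
    By averaging, some satisfying assignment of $F_\wedge$ turns $g$ into an AND-circuit that differs from $F_\vee$ on at most a fraction $1/5+o(1)$ of the stimuli.
    Theorem~\ref{theo:rst} now gives the size bound.
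    If $g$ is an OR-circuit, we exchange the roles of $F_\vee$ and $F_\wedge$.
\end{proof}

The following two examples show that neither independence nor positivity can be dropped from Theorem~\ref{theo:upper}.
Both use that constant-depth circuits need size $2^{n^{\Omega(1)}}$ to agree with the parity of $n$ bits on three quarters of the inputs \citep{hastad2014}.

\begin{example}
    \label{ex:dual-rail}
    Let $\inr=\set{\mathit{go},\mathit{on},\mathit{off}}$.
    Consider the regular language whose strings consist of the symbol $\set{\mathit{go}}$ followed by symbols $\set{\mathit{on}}$ and $\set{\mathit{off}}$, with an odd number of symbols $\set{\mathit{on}}$.
    By \citet{ameloot2015}, some positive network reports, with delay one, whether a suffix of its input contains a string of this language symbol by symbol.

    For a stimulus $(x,x')\in\bits^{2n}$, let the scan first show $\set{\mathit{go}}$, then show $x_i$ on $\mathit{on}$ and $x'_i$ on $\mathit{off}$ for $i=1,\ldots,n$, and finally show $\emptyset$.
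    Whenever $x'=\neg x$, the network outputs the parity of $x$.
    So Theorem~\ref{theo:upper} fails for the uniform distribution on such pairs.
    In particular, it has no version that is exact on all stimuli.
    \qed
\end{example}

\begin{example}
    Suppose that one neuron may have negative outgoing weights.
    Let this neuron copy the scanned bit.
    A second neuron, receiving weight $-1$ from it and weight $1$ from a permanently active input neuron, carries the complement of that bit.
    After delaying the other signals by two relay neurons each, we can feed the network of Example~\ref{ex:dual-rail}.
    A fixed network thus computes the parity of $n$ independent bits.

    The same construction applies to the regular language of accepting instruction sequences in the theorem of \citet{barrington1989}, with the instructions supplied by the scan.
    So one fixed network with one inhibitory neuron evaluates all formulas with scans of polynomial length.
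    This includes the functions of Theorem~\ref{theo:hierarchy} for every $k$.
    \qed
\end{example}

\subsection{On Error Detection}
\label{sub:errors}

Although errors are unavoidable, a circuit can recognize them, because a proposed run can be checked at all time steps in parallel.

\begin{theorem}
    \label{theo:sandwich}
    In the setting of Theorem~\ref{theo:upper}, there are circuits $g^-$ and $g^+$ of depth $k+4$ and size $2^{\poly(\lambda)}$ such that
    \[
        g^-(x)\leq f(x)\leq g^+(x)\ \text{ for all $x$,}
        \qquad\text{and}\qquad
        \Pr_{x\sim\mu}[g^-(x)\neq g^+(x)]\leq\eps.
    \]
\end{theorem}
\begin{proof}
    For $t\in[L]$ and $j\in[k]$, the statement $j\in q_t$ about the run is computed by a monotone program, obtained by truncating and renaming.
    Let $g_{t,j}$ be a circuit from Theorem~\ref{theo:upper} for this statement, with error at most $\eps/(kL)$.
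    Put $\hat q_0=q_0$ and $\hat q_t=\set{j\mid g_{t,j}(x)=1}$, and define
    \[
        V(x)=\bigwedge_{t\in[L]}\bigl[\hat q_t=\delta_t(\hat q_{t-1},x)\bigr].
    \]
    By induction on $t$, $V(x)$ holds precisely when all $g_{t,j}$ are correct on $x$.
    This has probability at least $1-\eps$.

    Each conjunct is a function of at most $2k$ circuits and $m$ variables.
    Writing it in conjunctive normal form, with at most $2^{2k+m}$ clauses, makes $V$ an AND-circuit of depth $k+4$ and size $2^{\poly(\lambda)}$.
    We take $g^-=V\wedge g_{L,1}$ and $g^+=\neg V\vee g_{L,1}$.
\end{proof}

A distribution on stimuli is \emph{$r$-wise independent} if each set of at most $r$ bits is uniformly distributed.
\citet{braverman2010} has shown that, for some $r=(\log(S/\eps))^{O(d^2)}$, the acceptance probabilities of a circuit of depth $d$ and size $S$ under an $r$-wise independent distribution and under the uniform distribution differ by at most $\eps$.

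\begin{corollary}
    \label{cor:independence}
    Let $f$, $\eps$, and $\lambda$ be as in Theorem~\ref{theo:upper}.
    For some $r=\poly(\lambda)$, the probability of $f(x)=1$ under any $r$-wise independent distribution is within $\eps$ of that probability under the uniform distribution.
\end{corollary}
\begin{proof}
    Let $\mu$ be uniform.
    Apply Theorem~\ref{theo:sandwich} and then the theorem of Braverman, both with error $\eps/2$.
    For an $r$-wise independent distribution $\pi$, the expectations satisfy
    \[
        \mathbb{E}_\pi f
        \leq\mathbb{E}_\pi g^+
        \leq\mathbb{E}_\mu g^+ +\eps/2
        \leq\mathbb{E}_\mu f+\eps.
    \]
    The opposite inequality follows from $g^-$.
\end{proof}

An $r$-wise independent stimulus can be generated explicitly from $O(r\log n)$ random bits \citep{alon1986}.
For monotone programs of constant width, constant arity, and polynomial length, we thus obtain a pseudorandom generator with seed length $(\log(n/\eps))^{O(1)}$, regardless of how often and in which order the bits are read.

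\begin{remark}
    \label{remark:sensitivity}
    Other properties of shallow circuits carry over in the same way.
    For instance, a circuit of depth $d$ and size $S$ has average sensitivity $O(\log S)^{d-1}$ \citep{boppana1997}, and changing a function on a fraction $1/n$ of the stimuli changes its average sensitivity by at most $2$.
    So $f$ has average sensitivity $\poly(m+\log(nL))$.
    For a fixed positive network, each function with average sensitivity $n^{\Omega(1)}$, majority among them, therefore requires scans of length $2^{n^{\Omega(1)}}$.
    \qed
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

On stimuli with independent bits, the number of auxiliary neurons in a positive network plays the role of circuit depth.
Networks with $k$ such neurons are approximated at depth $k+2$, and each additional neuron can shorten the scan exponentially.
The following questions remain open.

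\paragraph*{Monotone circuits}
The circuits of Theorem~\ref{theo:upper} use negated variables, because the reconstruction needs both upper and lower bounds on states.
We do not know whether they can be made monotone at quasipolynomial size.
For exact computation, negations are known to help constant-depth circuits on monotone functions \citep{ajtai1987,cavalar2023}.

\paragraph*{Circuit size}
Our proof composes one polynomial per neuron, so the exponent $c$ grows quickly with $k$.
A better dependence would extend the results to larger networks.
We also do not know whether polynomial size is possible for a fixed network.

\paragraph*{Correlated stimuli}
The collapse holds for independent bits and fails for perfectly anticorrelated pairs.
Natural stimuli lie between these cases.
A first step would be to treat positively correlated models, such as ferromagnetic Ising models.

\paragraph*{Sparse inhibition}
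One inhibitory neuron removes the depth limit when it may fire at every time step.
It would be interesting to determine how the attainable depth grows with the number of times that this neuron is allowed to fire.

\end{document}
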